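# Limited Randomness Does Not Guarantee Data Rectification: Zero-Entropy Sequences under Random Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential recommender systems (SRSs) learn from logs in which items may be replaced, inserted or missing. Data rectification tries to restore the clean sequence, and its theoretical justification is that user behavior has limited randomness. This justification has two limitations: (i) it has been analyzed for noise that keeps items in place; and (ii) its sufficiency for inserted and missing items is unknown, even for perfectly predictable users. We prove that it is insufficient. For every memoryless channel with positive insertion and deletion rates, however small, and with inserted items of full support, we construct a stationary ergodic source with only $n^{2+o(1)}$ patterns of length $n$ on which every rectifier has expected edit error $\Omega(n)$. Under any nondegenerate replacement noise, the same source is recovered with $O(\log n)$ errors. Thus Furstenberg's perfect filtering of zero-entropy signals does not extend to synchronization errors. For the same channels and every $C$, we also obtain $\varepsilon>0$ such that reconstructing a worst-case string within edit distance $\varepsilon n$ requires $\Omega(n^C)$ independent corrupted copies.

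## 1 Introduction

A click log is rarely the sequence that a user's preferences alone would produce. A distraction may *replace* an intended item or *insert* an extra one, and an intended item may go *missing*. Sun et al. [1] proposed BirDRec, which rectifies logs with a forward and a backward SRS. They support it with error bounds that rest on a natural hypothesis: the randomness of user behavior is limited.

Two questions remain. (i) These bounds model noise as a flip of one item given its observed context. Inserted and missing items shift all later positions, and the bounds do not say whether the clean sequence can then be restored. (ii) It is unclear whether the hypothesis suffices even in its strongest form, *zero entropy*, in which the past determines the next item.

For replacement noise, zero entropy does suffice, at every nondegenerate noise level. This principle goes back to Furstenberg [2]. One would expect the same for insertions and deletions once error is measured in edit distance, which forgives small shifts. After all, a log of length $\Theta(n)$ should be ample for determining a sequence with $O(\log n)$ bits of randomness. We show that this expectation is false.

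**Contributions.** All negative results concern memoryless channels with positive insertion and deletion rates and full-support insertions (Assumption 1). **(1)** For each such channel, we construct a zero-entropy source on which every rectifier makes a linear number of edit errors, even if it knows the source and sees the corrupted past and future (Theorem 2). **(2)** We construct strings at linear edit distance whose logs have $\chi^2$-divergence at most $n^{-C}$, for any prescribed $C$ (Theorem 3). **(3)** We develop a multiscale construction that keeps strings far apart while their logs become statistically closer at every scale.

## 2 Related Works

Earlier studies fall into three types. The *first type* designs robust SRSs, by removing unreliable instances [3] or correcting sequences [4]. BirDRec [1] adds error bounds in the manner of label correction [5].

The *second type* studies filtering. Furstenberg [2] showed that a zero-entropy signal can be separated perfectly from additive i.i.d. noise under integrability conditions; see also [6]. There the signal and the observation stay synchronized. Feldman [7] constructed zero-entropy processes whose typical blocks remain far apart in edit distance. Our edit-distance estimate follows that tradition [7, 8]. The new difficulty is to make such blocks indistinguishable after corruption.

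The *third type* is trace reconstruction, where a string must be recovered from independent corrupted copies. For exact recovery from deletions, Holden and Lyons [9] and Chase [10] proved lower bounds $\tilde\Omega(n^{5/4})$ and $\tilde\Omega(n^{3/2})$ by shifting a defect inside a periodic string. Our construction starts from this idea. Davies et al. [11] studied recovery within $\varepsilon n$ edits, and their lower bound for this task depends only on $\varepsilon$. For random strings, a number of copies independent of $n$ suffices [12].

We recall reports from 2026 of a quasi-polynomial upper bound and a super-polynomial lower bound for *exact* recovery. We have not checked them and do not use them. Lemma 4 is a statement of the latter kind, and we claim no priority for it. Such bounds do not by themselves give Theorems 2 and 3, since the confusable strings may be only a few edits apart.

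## 3 Theoretical Limits of Rectifying Unreliable Data

Section 3.1 gives the model. Section 3.2 recalls why replaced items can be rectified, and Section 3.3 states the main results.

### 3.1 Preliminaries

**Problem Statement.** Let $\mathcal V$ be a finite item set containing two items $\mathtt 0$ and $\mathtt 1$. A source is a stationary process $(S_t)_{t\in\mathbb Z}$ over $\mathcal V$. A rectifier observes the log of $S_1^n$ and outputs a string $\hat S$. Its error is the edit distance $\operatorname{ed}(\hat S,S_1^n)$. We write $\operatorname{lcs}$ for the length of a longest common subsequence.

Each clean item $a$ independently produces a string, as follows. First, $g$ distractions are drawn i.i.d. from a law $\nu$, where $g\ge0$ has probability $(1-\rho)\rho^g$. Then $a$ is deleted with probability $\delta$; otherwise an item is drawn from row $a$ of a stochastic matrix $\tau$. The *log* is the concatenation of these strings.

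**Core Assumption.**

**Assumption 1.** *The rates satisfy $0<\rho<1$ and $0<\delta<1$, and $\nu$ has full support. The matrix $\tau$ is arbitrary and may be the identity.*

**Connecting Strings with Their Logs.** Signed measures on $\mathcal V^*$ form an algebra under concatenation. Its unit $I$ is the point mass on the empty string. The law $P_x$ of the log of $x$ satisfies $P_{xy}=P_xP_y$. In sums and norms, we therefore let a string stand for the law of its log.

Put $\Gamma(y)=(1-\rho)\rho^{|y|}\prod_i\nu(y_i)$. Assumption 1 gives
$$\delta\,\Gamma\le P_a\le C\,\Gamma,\qquad (\Gamma\Gamma)(y)=(1-\rho)(|y|+1)\Gamma(y),\qquad P_a(\varnothing)=\delta_0:=(1-\rho)\delta .\tag{1}$$
Constants may depend on the channel.

For a probability measure $\mu$, let $\|X\|_\mu^2=\sum_yX(y)^2/\mu(y)$. Then $\|X\|_1\le\|X\|_\mu$ and $\chi^2(\mu'\|\mu)=\|\mu'-\mu\|_\mu^2=\|\mu'\|_\mu^2-1$. By Jensen's inequality, forgetting the cut points of a concatenation cannot increase these norms, or Rényi divergences. In particular, $\|XY\|_{\mu\mu'}\le\|X\|_\mu\|Y\|_{\mu'}$. The *overlap* of $\mu$ and $\mu'$ is $\sum_y\min\{\mu(y),\mu'(y)\}$.

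### 3.2 Theorem for Replaced Items

The following is a standard finite form of perfect filtering.

**Theorem 1.** *Suppose that $\rho=\delta=0$ and the rows of $\tau$ are distinct. If $S_1^n$ takes at most $Q$ values, maximum likelihood over these values makes $O(1+\log Q)$ errors in expectation.*

*Proof.* Let $b=\max_{a\ne a'}\sum_v\sqrt{\tau_{av}\tau_{a'v}}<1$. A candidate at Hamming distance $t$ from the truth is at least as likely as the truth with probability at most $b^t$. Hence $\mathbb P[\text{at least }t\text{ errors}]\le\min\{1,Qb^t\}$. Sum over $t$. $\square$

### 3.3 Theorems for Inserted and Missing Items

**Theorem 2 (Zero Entropy Is Insufficient).** *Given Assumption 1, there are $\varepsilon>0$ and a stationary ergodic source over $\{\mathtt 0,\mathtt 1\}$ such that:*

1. *$S_1^n$ takes at most $n^{2+o(1)}$ values;*
2. *for every $n\ge1$, every rectifier satisfies $\mathbb E\operatorname{ed}(\hat S,S_1^n)\ge\varepsilon n$.*

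*The rectifier may know the source and the channel, have unlimited computation, and also receive the logs of $(S_t)_{t\le0}$ and $(S_t)_{t>n}$.*

By the first property, the source has zero entropy. Each clean item is therefore determined almost surely by the clean past, and also by the clean future. The true forward and backward preferences have no randomness at all.

**Theorem 3 (Distant Strings with Nearly Identical Logs).** *Given Assumption 1 and any $C>0$, there is $\varepsilon>0$ such that, for all large $n$, some $x,x'\in\{\mathtt 0,\mathtt 1\}^n$ satisfy*
$$\operatorname{ed}(x,x')>2\varepsilon n,\qquad\chi^2(P_x\|P_{x'})\le n^{-C}.$$
*Consequently, recovering every string of length $n$ within $\varepsilon n$ edits, with probability at least $2/3$, requires $\Omega(n^C)$ independent logs.*

The proofs of these theorems and of all lemmas are in the Appendix.

## 4 The Proposed Construction

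**Framework Overview.** Insertions and deletions blur positions by about $\sqrt n$ over a distance $n$. Consider two strings assembled from nearly indistinguishable blocks, and expand the difference of their laws in the small differences between blocks. Blur cancels the first-order terms if the strings have matching moments. Their statistical distance is then roughly squared, but their length is squared too. The outcome thus depends on how the second-order terms behave.

When the strings differ in few blocks, blur spreads these terms out and we gain a power of the length (Section 4.2). When they differ in most blocks, there are too many terms. We then match all pair frequencies, so that only boundary terms survive. Their cost balances the gain from blur, and the construction can continue indefinitely (Section 4.3).

### 4.1 Quantifying the Loss of Synchronization

A probability measure $Z$ has **slip time** $M$ if $\|Z^K(I-Z)\|_1\le\sqrt{M/K}$ for all $K\ge1$.

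An **alphabet** $\mathcal A$ is a finite set of binary strings of equal length, called *blocks*. A word in $\mathcal A^n$ has $n$ *slots*. Put $\|X\|_{\mathcal A,n}=\max_{v\in\mathcal A^n}\|X\|_v$. We call $\mathcal A$ **$(M,\lambda)$-soft** if the following holds with $\Theta=1$:
$$\|A-B\|_{\mathcal A,1}\le\lambda\quad(A,B\in\mathcal A),\qquad\|u-v\|_v\le\Theta\quad(v\in\mathcal A^M,\ u\in\mathcal A^{M\pm1}).\tag{2}$$

**Lemma 1 (Slipping).**

*(i) If $Z^n$ and $Z^{n+1}$ have overlap at least $c>0$ for some $n\ge1$, then $Z$ has slip time $O_c(n)$.*

*(ii) Suppose (2) holds with some $\Theta\ge1$. If $v\in\mathcal A^n$, $u\in\mathcal A^{n+j}$ and $\zeta:=|j|\Theta\sqrt{M/n}+\lambda\sqrt n\le1$, then $\|u-v\|_v\le C\zeta$.*

Norms of polynomials below are norms of their coefficient sequences.

**Lemma 2 (Blurring).** *Let $f(\xi)=\sum_tf_t\xi^t=(1-\xi)^dg(\xi)$ have degree at most $w$, where $w\ge d\ge1$. Let $M\ge2$, $n_0,n_1\ge G$ and $w\sqrt{M/G}\le1/10$. Put*
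$$F=\sum_tf_t\,Z^{n_0+t}XZ^{n_1-t},\qquad\omega=\|g\|_1\big(C\sqrt{dM/G}\big)^d .$$

*(i) If $Z$ has slip time $M$, then $\|F\|_1\le\omega\|X\|_1$.*

*(ii) If $Z$ belongs to an $(M,M^{-10})$-soft alphabet $\mathcal A$ and $n_0,n_1\le M^{10}$, then $\|F\|_{\mathcal A,n_0+r+n_1}\le\omega\|X\|_{\mathcal A,r}$.*

For an integer $W\ge1$, define
$$\pi_W(\xi)=\Big(\frac{1+\xi+\dots+\xi^{W-1}}W\Big)^3,\qquad\kappa_W=1-(1-\pi_W)^d=\pi_W\sum_{i<d}(1-\pi_W)^i .$$
The polynomial $\kappa_W$ has degree at most $3dW$, and
$$\|\kappa_W\|_1\le2^d,\qquad\|(1-\xi)^i\kappa_W\|_2\le2^{d+i}W^{-i-1/2}\ \ (i\le2),\qquad\Big\|\frac{1-\kappa_W}{(1-\xi)^d}\Big\|_1\le(3W)^d.\tag{3}$$
To **blur $X$ at width $W$** is to replace $Z^{n_0}XZ^{n_1}$ by $\sum_t\kappa_W(t)Z^{n_0+t}XZ^{n_1-t}$, where $\kappa_W(t)$ is the coefficient of $\xi^t$. By Lemma 2, the error is at most $(CW\sqrt{dM/G})^d$ times the norm of $X$. Width $1$ changes nothing.

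### 4.2 Reducing Statistical Distance via Sparse Cancellation

The next three lemmas produce a starting alphabet at any positive noise rates. The cancellation uses the signs of Prouhet [13].

**Lemma 3.** *The string $\mathtt 0^s\mathtt 1\mathtt 0^s$ has slip time $O(s)$.*

**Lemma 4.** *For every $\alpha_*>0$ there is a constant $H$ with the following property. For arbitrarily large $n$, there are distinct $x,y\in\{\mathtt 0,\mathtt 1\}^n$ at Hamming distance at most $H$ such that $\|x-y\|_1\le n^{-\alpha_*}$ and $x$ has slip time $Hn$.*

**Lemma 5.** *For every $\beta\ge1$ and for arbitrarily large $M$, there is an $(M,M^{-\beta})$-soft alphabet of two distinct strings of length at most $M$.*

### 4.3 Preserving Edit Distance via Matching Pair Frequencies

The next lemma adapts the exponential construction of Welch for Costas arrays [14]. Put $N_k=16^{k^2}$.

**Lemma 6.** *Let $k$ be large and $d\le k^3$. There are integers $L\mid T$ with $T\le\exp(O(k^2))$, and $N_{k+1}$ sequences of period $T$ over $N_k$ letters, such that any two distinct ones, $w$ and $w'$, satisfy:*

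*(i) for every letter $a$ and integer $i$, the polynomial $\sum_{t<L}\big(\mathbb I[w_{iL+t}=a]-\mathbb I[w'_{iL+t}=a]\big)\xi^t$ is divisible by $(1-\xi)^d$;*

*(ii) for all $a,b,h$, the number of $t$ modulo $T$ with $(w_t,w_{t+h})=(a,b)$ is the same for $w$ and $w'$;*

*(iii) their prefixes of any length $n$ divisible by $T$ have $\operatorname{lcs}\le3n/k^2$.*

**The Hierarchy.** Fix an integer $\beta\ge100$. Take an alphabet from Lemma 5 with exponent $10\beta$ and sufficiently large $M$. Index it by $k_0=\lfloor\log_2\ln M\rfloor$, call it $\mathcal A_{k_0}$, and put $M_{k_0}=M$. At each level $k$, distinguish one block $Z_k\in\mathcal A_k$, and set
$$R_k=M_k^{1/k^2},\qquad K_k=\lceil M_kR_k^4\rceil .$$
The alphabet $\mathcal A_{k+1}$ consists of $N_{k+1}$ words of $m_k$ slots over $\mathcal A_k$, chosen as follows.

- For $k=k_0$, take words $UZ_k^{K_k}$ with $U\in\mathcal A_k^{9K_k}$, no two of which share an item substring of half their length. Appendix A.8 shows that they exist.
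- For $k>k_0$, apply Lemma 6 with $d=6\beta k^2$ and letter set $\mathcal A_k$. Choose a multiple $n_k$ of $T$ in $[k^2K_k,2k^2K_k]$. Take the words $Z_k^{K_k}\,w_0\cdots w_{n_k-1}\,Z_k^{2K_k}$.

Put $M_{k+1}=C_0m_kM_k$ for a large integer constant $C_0$, and let $s_k$ be the number of items in a block of $\mathcal A_k$. Then
$$M_k\ge e^{2^k},\qquad m_k=M_kR_k^{O(1)},\qquad M_{k+1}=M_k^2R_k^{O(1)},\qquad s_k\le M_k=s_k^{1+o(1)}.\tag{4}$$

**Lemma 7.** *Every $\mathcal A_k$ is $(M_k,M_k^{-\beta})$-soft.*

**Lemma 8.** *There is $\varepsilon_0>0$ such that $\operatorname{ed}(A^j,B^j)\ge\varepsilon_0js_k$ for all $k>k_0$, distinct $A,B\in\mathcal A_k$ and $j\ge1$. Moreover, each $A\in\mathcal A_k$ fills at most a $9/k^2$ fraction of the slots of any block of $\mathcal A_{k+1}$.*

## 5 Discussion

**Implications.** Under Assumption 1, no bound on the normalized edit error can hold for all sources and vanish with their entropy rate. Better forward and backward models do not help, since the rectifier in Theorem 2 knows the source. A positive theory needs a further hypothesis, such as timestamps or patterns that allow resynchronization. This does not conflict with the empirical gains in [1], or with analyses of single flipped items.

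**Limitations.** The source is a worst-case construction, and $\varepsilon$ is very small and depends on the channel. The proof uses both insertions and deletions, which make all log laws mutually absolutely continuous. Channels with only one of the two remain open.

## 6 Conclusion

Limited randomness guarantees rectification when noise leaves items in place. It does not when items are both inserted and deleted at random, even at arbitrarily small rates. A sequence with $O(\log n)$ bits of randomness can then be impossible to restore within $o(n)$ edits.

# Appendix

## A Proofs of Lemmas and Theorems

### A.1 The Proof of Lemma 1

(i) We couple $Z^K$ and $Z^{K+1}$ by a variant of the Mineka coupling [15]. In each round, draw $i$ uniformly from $\{n,n+1\}$ and then $y\sim Z^i$. Draw $i'$ independently from the conditional law of $i$ given $y$. Both logs receive $y$.The pair $(i',y)$ has the same law as $(i,y)$. The increment $i'-i\in\{0,\pm1\}$ is symmetric, and is nonzero with probability at least $c/2$.

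Stop when $\sum(i'-i)=1$, or after $\lfloor K/(n+1)\rfloor$ rounds. Complete the logs with fresh samples from $Z^{K-\sum i}$ and $Z^{K+1-\sum i'}$. Backward induction on the rounds shows that both logs have the correct laws. If the walk has reached $1$, the remaining exponents agree and we use the same sample. It fails to reach $1$ with probability $O_c(\sqrt{n/K})$.

(ii) For $j=0$, use $\|u\|_v^2\le(1+\lambda^2)^n$. Otherwise, cut $v$ into $J=\lfloor n/M\rfloor\ge|j|$ pieces of $M$ slots and a remainder. For a set $\Lambda$ of $|j|$ of these $J$ pieces, cut $u$ correspondingly, giving each piece in $\Lambda$ length $M+\operatorname{sign}j$. Every choice of $\Lambda$ represents the same law $u$. Averaging over $\Lambda$ and then forgetting the cuts gives
$$\|u\|_v^2\le\mathbb E_{\Lambda,\Lambda'}\prod_i\big(1+\|u_i^\Lambda-v_i\|_{v_i}\|u_i^{\Lambda'}-v_i\|_{v_i}\big),$$
where $\Lambda,\Lambda'$ are independent and uniform.

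Each norm is at most $\Theta$ on a selected piece, and at most $\eta=\lambda\sqrt{2M}$ on any other. Also $\mathbb E(1+\Theta^2)^{|\Lambda\cap\Lambda'|}\le(1+\Theta^2|j|/J)^{|j|}$. Therefore
$$\|u\|_v^2\le\exp\big(j^2\Theta^2/J+2|j|\Theta\eta+(J+1)\eta^2\big)\le\exp(C\zeta^2).\qquad\square$$

### A.2 The Proof of Lemma 2

Let $\xi_0$ and $\xi_1$ denote left and right multiplication by $Z$. They commute, and
$$F=\sum_tg_t\,\xi_0^{n_0+t}\xi_1^{n_1-t-d}\big((1-\xi_0)-(1-\xi_1)\big)^dX .$$
Expand the last power into $2^d$ terms, and put $n'=\lfloor G/(2d)\rfloor$. In each term, attach $Z^{n'}$ to each of the $d$ factors $I-Z$.

In case (i), each resulting factor has norm at most $\sqrt{M/n'}$, and the remaining powers of $Z$ have norm one.

In case (ii), cut the reference word into $n_0$, $r$ and $n_1$ slots. Assign $n'$ slots to each factor $Z^{n'}(I-Z)$. By Lemma 1(ii), its norm is at most $C(\sqrt{M/n'}+M^{-5})\le C'\sqrt{dM/G}$. Each of the two remaining powers of $Z$ receives at least $G/2$ slots, and its exponent differs from this number by at most $w$. Its norm is $O(1)$ by the same lemma. Multiply the bounds and sum. $\square$

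### A.3 The Proof of Lemma 3

Put $b=2s+1$ and $V_j=(\mathtt 0^{b-1}\mathtt 1)^{j-1}\mathtt 0^{b-1}$. The $(j+1)$-st power of our string is $\mathtt 0^s\mathtt 1\,V_j\,\mathtt 1\mathtt 0^s$. By Lemma 1(i), it suffices to show that $V_M$ and $V_{M+1}$ have overlap bounded below, where $M=\lfloor cb\rfloor$, $c>0$ is a small constant and $s$ is large.

Reveal the list of nonempty strings produced by individual items. This can only reduce the overlap. Each item is retained with probability $p=1-\delta_0$, and a retained item $a$ yields a sample from $Q_a=P_a(\cdot\mid\text{nonempty})$. By (1), $\chi_0=\chi^2(Q_{\mathtt 1}\|Q_{\mathtt 0})$ is finite.

Fix $j\in\{M,M+1\}$ and a list length $\ell$ with $|\ell-pMb|\le b$. Condition on this length, and let $\Lambda\subseteq\{1,\dots,\ell\}$ mark the entries that come from $\mathtt 1$. The second moment of the conditional density relative to $Q_{\mathtt 0}^{\otimes\ell}$ is
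$$\mathbb E(1+\chi_0)^{|\Lambda\cap\Lambda'|}=\sum_{B}\chi_0^{|B|}\,\mathbb P[B\subseteq\Lambda]^2,\tag{5}$$
where $\Lambda'$ is an independent copy and $B$ ranges over subsets of $\{1,\dots,\ell\}$.

The retained positions are the partial sums $G_1,\dots,G_\ell$ of i.i.d. positive geometric variables with parameter $p'=(\ell+1)/(jb)=p+o(1)$, conditioned on $G_{\ell+1}=jb$. This event has probability $\Omega(\ell^{-1/2})$. Without conditioning, $G_g$ is unimodal with point probabilities $O(g^{-1/2})$. Hence
$$u(g):=\sum_{i=1}^j\mathbb P[G_g=ib]\le C/\sqrt g+1/b .$$
Since $\mathbb P[G_g=n]=p'\,\mathbb P[1+\operatorname{Bin}(n-1,p')=g]$, we obtain
$$\Sigma:=\sum_gu(g)^2\le\sum_{i=1}^j\big(C'/\sqrt{ib}+1/b\big)=O(\sqrt c).$$

A set $B$ of size $r$ divides $[0,\ell+1]$ into $r+1$ gaps. If $B\subseteq\Lambda$, the increment of $G$ across each gap is a multiple of $b$. The increment across the largest gap is determined by the others, and that gap has length at least $\ell/(r+1)$. Thus $\mathbb P[B\subseteq\Lambda]\le C\sqrt{r+1}\prod u(g)$, with the product over the other $r$ gaps.

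It follows that (5) is at most $1+C^2\sum_{r\ge1}(r+1)^2(\chi_0\Sigma)^r$, which is at most $5/4$ for small $c$. Both conditional laws are then within total variation $1/4$ of $Q_{\mathtt 0}^{\otimes\ell}$, so their overlap is at least $1/2$. By the local central limit theorem, each of these $2b+O(1)$ lengths has probability $\Omega_c(1/b)$ under both strings. Sum over $\ell$. $\square$

### A.4 The Proof of Lemma 4

We may assume $\alpha_*\ge1$. Choose $\epsilon\in(0,1/100]$ such that
$$(4\alpha+1/4)/(2+\epsilon)^2\ge\alpha+1/20\qquad(0\le\alpha\le\alpha_*).\tag{6}$$
Let $d$ be a large constant and $L=2^d$. Define signs $\sigma_t$ by $\sum_{t<L}\sigma_t\xi^t=\prod_{i<d}(1-\xi^{2^i})$, a polynomial divisible by $(1-\xi)^d$. The two *Prouhet words* in a pair of strings follow the patterns $(\sigma_t)$ and $(-\sigma_t)$.

**Notation.** We let $s\to\infty$, with constants allowed to depend on $d$. All lengths are of order a power of $s$ whose exponent does not depend on $d$. A measure is *negligible* if its $\ell^1$ norm is $O(s^{-B(d)})$, where $B(d)\to\infty$ as $d\to\infty$. A sum of $s^{O(1)}$ such measures, with exponent independent of $d$, is negligible. We write $\equiv$ for equality up to a negligible measure.

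Write $X\preceq t\mu$ if $|X|\le s^{o(1)}t\mu+E$ pointwise, with $E$ negligible. This relation respects sums and products of boundedly many terms. The reference $\mu$ can be exchanged with $\mu'$ if their ratio is bounded above and below, or if $\mu'-\mu\preceq s^{-c}\mu$ for some $c>0$. We need two further rules.

- **Powers.** If $A,Z$ are probability measures, $A-Z\preceq tZ$ and $t\sqrt j\le s^{-c}$, then $A^j-Z^j\preceq t\sqrt j\,Z^j$.
- **Spreading.** Let $X\preceq tZ^l$ have total mass zero. Let $Y=XZ^{g_1}X\cdots Z^{g_{r-1}}X$, with $r,l$ bounded and all $g_i\ge w$. Then $\sum_{i=0}^wc_iZ^iYZ^{w-i}\preceq t^r\|c\|_2\,Z^{w+rl+\sum g_i}$.

To prove them, write $A-Z$, or $X$, as a negligible measure plus $\phi$ times its reference, where $\phi$ has mean zero and $|\phi|\le t'=s^{o(1)}t$. Work with the independent logs of the individual factors $Z$.

For the first rule, Hoeffding's inequality gives $|\sum_i\phi_i|\le t'\sqrt j\log s$ outside an event of probability $e^{-\Omega(\log^2s)}$. There $\prod_i(1+\phi_i)=1+O(t'\sqrt j\log s)$. The product has bounded second moment, so the exceptional event contributes negligible mass.

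For the second rule, shifts in one residue class modulo $l$ involve disjoint factors. The corresponding functions are independent, centered and bounded by $(t')^r$, so Hoeffding's inequality applies again. Forgetting the cuts preserves inequalities between measures, which proves both rules.

**Stages.** A *stage of exponent $\alpha$* consists of a string $Z$ with slip time $M\asymp|Z|$, and two distinct strings $U,U'$ of length $L|Z|$ at bounded Hamming distance. Put
$$K=\lceil M^{1+\epsilon}\rceil,\quad m=2K+L,\quad Z'=Z^KUZ^K,\quad A'=Z^KU'Z^K.$$
We require that, for some $X$ of total mass zero,
$$Z'-Z^m\preceq M^{-1-\epsilon}Z^m,\tag{7}$$
$$A'-Z'\equiv Z^KXZ^K,\qquad X\preceq M^{-2\alpha}Z^L.\tag{8}$$

Condition (7) alone implies that $Z'$ has slip time $M'\asymp mM\asymp M^{2+\epsilon}$. Indeed, for $j=\lceil4mM\rceil$ we have $\|Z^{mj}(I-Z^m)\|_1\le1/2$. The rule for powers replaces $Z^{mj}$ and $Z^{m(j+1)}$ by $(Z')^j$ and $(Z')^{j+1}$ with error $o(1)$. Now apply Lemma 1(i).

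**The first stage.** Let $z=\mathtt 0$. It has slip time $O(1)$, since both $z$ and $z^2$ can produce the empty string. Put $A_j=\mathtt 0^{s+j}\mathtt 1\mathtt 0^{s-j}$ and $Z=A_0$. By Lemma 3, we may take $M\asymp s$. Write $A_{\pm1}=Z+E\pm F$.

The measures $F$ and $E$ are, up to factors $1/2$, first and second differences in $j$ of $z^{s+j}(P_{\mathtt 1}-P_{\mathtt 0})z^{s-j}$. Blur $P_{\mathtt 1}-P_{\mathtt 0}$ at width $\lfloor s^{0.49}\rfloor$, with negligible error. By (1), (3) and spreading,
$$F\preceq s^{-0.735}Z,\qquad E\preceq s^{-1.225}Z .$$

Take $U=\prod_tA_{\sigma_t}$ and $U'=\prod_tA_{-\sigma_t}$, and expand. The terms with one $F$ and no $E$ have negligible sum once surrounded by $Z^K$, by Lemma 2(i). The remaining terms of $U-Z^L$ are $\preceq s^{-1.225}Z^L$, which gives (7). In $U'-U$, only terms with an odd number of factors $F$ survive. The remaining ones contain $E$ and $F$, or at least three factors $F$. This gives (8) with $\alpha=0.98$.

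**Improving a stage.** Suppose $0.98\le\alpha\le\alpha_*$, and put $D'=A'-Z'$. Let $Y$ be a product of $L$ factors from $\{Z',D'\}$, of which $r\ge1$ are $D'$. Put $K'=\lceil(M')^{1+\epsilon}\rceil$ and $m'=2K'+L$. We claim that
$$(Z')^{K'}Y(Z')^{K'}\preceq M^{-2\alpha r-1/4}(Z')^{m'}.\tag{9}$$

It suffices to prove this with $\lceil M\rceil$ outer factors on each side. Replace each run of $Z'$ by the corresponding run of $Z^m$. By (7) and the rule for powers, the error is $\preceq M^{-2\alpha r-1/2}$ times the reference. By (8), what remains is a product of $r$ copies of $X$, separated by at least $2K$ factors $Z$, with at least $mM$ factors $Z$ on each side.

Blur this whole product at width $\lfloor\sqrt M\rfloor$. The error is $O(M^{-\epsilon d/2})$, which is negligible. By (3) and spreading, the result is $\preceq M^{-2\alpha r-1/4}$ times a power of $Z$. The rule for powers lets us exchange this reference for the power of $Z'$, proving (9).

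Let $Z''$ and $A''$ be the two Prouhet words in $Z',A'$, each surrounded by $(Z')^{K'}$. By (9),
$$Z''-(Z')^{m'}\preceq M^{-2\alpha-1/4}(Z')^{m'}.$$
Since $2\alpha+1/4>(2+\epsilon)(1+\epsilon)$, this is condition (7) at the next level. Hence $Z''$ has slip time $M''\asymp M^{(2+\epsilon)^2}\asymp|Z''|$.

In $A''-Z''$, the terms with $r=1$ have negligible sum by Lemma 2(i). By (9) and (6),
$$A''-Z''\preceq(M'')^{-\alpha-1/20}Z''.\tag{10}$$
Now $Z''$ and the two Prouhet words in $Z'',A''$ form a stage of exponent $\alpha+1/20$. Condition (7) follows from (10), because $\alpha+1/20>1+\epsilon$. For (8), let $X$ be the sum of the terms with at least two factors $A''-Z''$, and apply Lemma 2(i) to the others.

After a number of rounds independent of $d$, the exponent in (10) exceeds $\alpha_*$. Choose $d$ large enough to absorb the negligible term, and take $x=Z''$ and $y=A''$. $\square$

### A.5 The Proof of Lemma 5

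Take $x,y$ of length $n$ from Lemma 4 with $\alpha_*=10\beta+1$, and let $\mathcal A=\{x,y\}$. By (1) and the bounded Hamming distance, the ratio of their laws is bounded above and below. Hence the first condition in (2) holds with $\lambda=O(n^{-\alpha_*/2})$. Moreover, every fixed moment of this ratio, under either law, is $1+O(n^{-\alpha_*})$.

We next bound the likelihood ratio between consecutive powers of $x$. Put $l=\lceil100Hn\rceil$ and let $r$ be the density of $x^{l+1}$ relative to $x^l$. These laws are within $\ell^1$ distance $1/10$, so $r\notin[1/2,2]$ has probability at most $1/5$ under either.

Also, $\max\{r,1/r\}^{10}$ has expectation at most $e^{Cn}$ under either law. Indeed, by (1), the Rényi divergences of any fixed order between two items and one item are finite in both directions. Compare $x^2$ with $x$ in $n$ such pieces, and append $x^{l-1}$.

Let $J=2i+1$. On $J$-tuples of logs, let $\mu_j$ be the law obtained by using $x^{l+1}$ in a uniformly random set of $j$ coordinates and $x^l$ elsewhere. Concatenation maps $\mu_j$ to $x^{Jl+j}$. Its density ratio is
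$$\mu_{i+1}/\mu_i=e_{i+1}(r_1,\dots,r_J)/e_i(r_1,\dots,r_J),$$
where $e_j$ is the elementary symmetric polynomial.

Let $r_*$ be the median of the $r_j$. Removing the smallest factor from each monomial gives $e_{i+1}\le Jr_*e_i$. Applying this to the reciprocals gives $e_i\le Je_{i+1}/r_*$. Under both $\mu_i$ and $\mu_{i+1}$, Hoeffding's inequality gives $\mathbb P[r_*\notin[1/2,2]]\le e^{-cJ}$. Take $J\asymp n$ with a large constant. By Cauchy–Schwarz, the ratio and its inverse have fifth moments $O(n^5)$ under both laws.

Put $M_1=Jl+i+1=O(n^2)$, $\mu=x^{M_1}$ and $\mu'=x^{M_1\pm1}$. Concatenating, and appending $x$ for the plus sign, gives $\mathbb E_\mu(\mu'/\mu)^5=O(n^5)$. For $v\in\mathcal A^{M_1}$ and $u\in\mathcal A^{M_1\pm1}$, Hölder's inequality yields
$$\|u\|_v^2\le\Big(\mathbb E_{\mu'}(u/\mu')^6\cdot\mathbb E_\mu(\mu'/\mu)^5\cdot\mathbb E_\mu(\mu/v)^3\Big)^{1/3}=O(n^{5/3}).$$
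Thus (2) holds at $M_1$ with $\Theta=n$. By Lemma 1(ii), it holds at $M=n^5$ with $\Theta=1$. Finally, $\lambda\le M^{-\beta}$. $\square$

### A.6 The Proof of Lemma 6

Write $N=N_k$ and $\ell=12k^2$. Choose a prime $q$ between $(5\ell^7N_{k+1})^2$ and twice this number. Put $L=q$ and $T=Lq(q-1)$.

**Inner code.** Classify words $u$ of length $L$ by the moments $\sum_tt^i\mathbb I[u_t=a]$, for all letters $a$ and $i<d$. There are at most $(L^d+1)^{dN}$ classes. A given word has $\operatorname{lcs}\ge L/k^2$ with at most $4^LN^{L-L/k^2}=4^{-L}N^L$ words. Greedy selection in the largest class gives at least $4^L/(L^d+1)^{dN}\ge q$ words with equal moments and pairwise $\operatorname{lcs}<L/k^2$. Index $q$ of them by $\mathbb F_q$.

**Outer code.** For a primitive root $\gamma$ modulo $q$, put $c^\gamma_t=t+\gamma^t\in\mathbb F_q$. If $t$ is uniform modulo $q(q-1)$, then $c^\gamma_t$ is uniform and independent of $\gamma^t$. Moreover,
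$$c^\gamma_{t+h}-c^\gamma_t=h+\gamma^t(\gamma^h-1).$$
This equals $h$ if $(q-1)\mid h$, and is uniform on $\mathbb F_q\setminus\{h\}$ otherwise. So the pair frequencies do not depend on $\gamma$.

Call $(\gamma,\gamma')$ *bad* if $c^\gamma_{t+i_r}=c^{\gamma'}_{t'+j_r}$ for $r=0,1,2,3$, for some $t,t'$ and some $0=i_0<\dots<i_3<\ell$ and $0=j_0<\dots<j_3<\ell$. Subtracting the equation for $r=0$ gives
$$(i_r-j_r)+\gamma^t(\gamma^{i_r}-1)-(\gamma')^{t'}\big((\gamma')^{j_r}-1\big)=0\qquad(r=1,2,3).$$

If some $i_r\ne j_r$, the determinant with rows $(i_r-j_r,\ \gamma^{i_r}-1,\ (\gamma')^{j_r}-1)$ vanishes. It is a nonzero polynomial in $\gamma,\gamma'$: for distinct $r,r',r''$, the coefficient of $\gamma^{i_{r'}}(\gamma')^{j_{r''}}$ is $\pm(i_r-j_r)$. If all $i_r=j_r$, the minor on the first two rows and last two columns vanishes, and it too is a nonzero polynomial.

Both degrees are below $2\ell$, and there are at most $\ell^6$ index patterns. So at most $2\ell^7q$ pairs are bad. There are at least $q^{3/4}$ primitive roots for large $q$. Turán's theorem gives at least $q^{3/2}/(q+4\ell^7q)\ge N_{k+1}$ of them with no bad pair of distinct members.

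For two such roots, every three steps of a common subsequence advance one index by at least $\ell$. Their prefixes of length $n'\ge q(q-1)$ therefore have $\operatorname{lcs}\le6n'/\ell+3\le n'/k^2$.

**Concatenation.** Replace each symbol of $c^\gamma$ by its inner word. Equal moments give (i), and equal outer pair frequencies give (ii).

For (iii), group the matches of a common subsequence according to the pair of inner words that they join. Since the matches are monotone, there are at most $2n/L$ groups. Groups joining different inner words contribute at most $2n/k^2$ in total.

The other groups are the edges of a bipartite graph on outer positions. Every matching in this graph is a common subsequence of the outer sequences. By König's theorem, at most $n/(Lk^2)$ vertices cover its edges. Each vertex accounts for at most $L$ matches, which proves (iii). $\square$

### A.7 The Proof of Lemma 7

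The case $k=k_0$ holds by construction. For $k>k_0$, we drop the index $k$ and use the subscript $-$ for level $k-1$. Write $z=Z_{k-1}$. Every block $a\in\mathcal A$ has the form $B_az^{K_-}$. Define
$$D_a=a-Z,\qquad D_a^{(j)}=z^j(B_a-B_Z)z^{K_--j}\qquad(0\le j\le K_-).$$
We prove by induction that, for all real $(c_j)$,
$$\Big\|\sum_jc_jD_a^{(j)}\Big\|_{\mathcal A_-,m_-}\le\frac\lambda2\|c\|_2,\qquad\lambda=M^{-\beta_k},\tag{11}$$
where $\beta_{k_0+1}=2\beta$ and $\beta_{k+1}=\beta_k-C/k^2$. Constants do not depend on $k_0$, so all $\beta_k\ge\beta$ if $k_0$ is large.

Since words over $\mathcal A$ are words over $\mathcal A_-$, inequality (11) gives the first condition of softness. The second follows from Lemma 1(ii) at level $k-1$, with $n=m_-M$ and $j=\pm m_-$, where $\zeta=C_0^{-1/2}+o(1)$.

For $k=k_0+1$, Lemma 1(ii) bounds the left side of (11) by $Cm_-M_-^{-10\beta}\|c\|_2$, which suffices by (4).

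Assume (11) at level $k$. Let $w,w'$ be two sequences used in $\mathcal A_{k+1}$, with prefixes $U,U'$ of $n=n_k$ slots. For $\|c\|_2=1$, put
$$\Delta=\sum_{j=0}^Kc_j\,Z^{K+j}(U-U')Z^{2K-j}.$$
By (4), the induction will be complete once we show that
$$\|\Delta\|_{\mathcal A,m}\le\lambda^2R^{O(1)}.\tag{12}$$

For large $k_0$, we have $m\le M^{1.1}$, $M\le M_-^{2.1}$ and $\|c\|_1\le M$. Each quantity of size $\exp(O(k^2))$ below is much smaller than $R$. Also $(C\sqrt d/R)^d\le R^{-d/2}=M^{-3\beta}$. Thus blurring at a width $W$ with $W\sqrt{M/G}\le1/R$ has relative error at most $M^{-3\beta}$. The same holds at level $k-1$ if $W\sqrt{M_-/G}\le1/R$.

Expand $U=\prod_t(Z+D_{w_t})$ and likewise $U'$, and sort the terms by their number of factors $D$.

**Orders other than two.** The terms of order zero cancel. A term of order $r$ has norm at most $2\lambda^r$, so orders $r\ge3$ contribute $O(M(m\lambda)^3)\le\lambda^2$.

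Group the first-order terms by $j$, by letter and by inner word. By Lemma 6(i), each group has a coefficient polynomial $(1-\xi)^dg$ with $\|g\|_1\le L^{d+1}$. Lemma 2(ii), with $G=K$, bounds their total by $M^{3-3\beta}\lambda\le\lambda^2$.

**Order two reduces to boundary terms.** For letters $a,b$ and a lag $1\le h<n$, put
$$Y_{ab}(t,h)=Z^tD_aZ^{h-1}D_bZ^{m-t-h-1}.$$
The second-order part of $\Delta$ is $\sum_{j,a,b,h,t}c_j\,e_{abh}(t)\,Y_{ab}(K+j+t,h)$, where
$$e_{abh}(t)=\mathbb I[(w_t,w_{t+h})=(a,b)]-\mathbb I[(w'_t,w'_{t+h})=(a,b)]$$
for $0\le t<n-h$, and $e_{abh}(t)=0$ otherwise.

Blur each $D_aZ^{h-1}D_b$ at width $T$. The total error is at most $\lambda^2$, and $e_{abh}$ is replaced by $\kappa_T*e_{abh}$. By Lemma 6(ii), $e_{abh}$ sums to zero over any $T$ consecutive points of $[0,n-h)$. Since $\kappa_T$ is divisible by $1+\xi+\dots+\xi^{T-1}$, the convolution is supported in
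$$[0,3dT)\ \cup\ [n-h,\ n-h+3dT),\tag{13}$$
and is bounded by $2^d$.

**Spreading a pair.** Fix a reference $v\in\mathcal A^m$, and consider the product of the laws of its slots. We claim the following for every $Y_{ab}(t,h)$ with at least $K/2$ factors $Z$ at each end. Up to an error of norm $\lambda^2M^{-20}$, it is the image under concatenation of this product measure multiplied by a function $\phi$. The function depends only on the two slots occupied by $D_a$ and $D_b$, has mean zero in each of them, and satisfies
$$\mathbb E\phi^2\le\lambda^4R^{O(1)}/\sqrt{Mh}.\tag{14}$$

To prove this, work at level $k-1$, where the total number of slots is $mm_-\le M^2$. By Lemma 1(ii), replacing a word of at most this length by any other of the same length costs at most $CM_-^{-\beta}M\le M^{-40}$. Replace every factor $Z$ by $z^{m_-}$. With error $O(\lambda^2M^{-40})$, we obtain
$$z^{g_0}D_a\,z^{g_1}D_b\,z^{g_2},\qquad g_0,g_2\ge Km_-/2,\quad g_1=(h-1)m_- .$$

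Put
$$W_1=\lfloor K_-/(6d)\rfloor,\qquad W_2=\max\big\{1,\min\{W_1,\lfloor\sqrt{h-1}/R\rfloor\}\big\}.$$
Blur $D_az^{g_1}D_b$ at width $W_1$, and then blur $D_b$ at width $W_2$. The outer gaps remain at least $G=Km_-/4$, and $\sqrt{G/M_-}\ge m_-R^2/2\ge RW_1$. If $W_2>1$, then also $\sqrt{g_1/M_-}\ge RW_2$. Both blurs therefore have relative error at most $M^{-3\beta}$. Since all shifts are at most $6dW_1\le K_-$, the result can be written as
$$\sum_{i,i'}\kappa_{W_1}(i)\,\kappa_{W_2}(i')\;z^{g_0}D_a^{(i)}z^{g_1}D_b^{(i+i')}z^{g_2}.$$

Finally, replace the three runs of $z$ by the corresponding parts of $v$. All the errors together are $O(4^d\lambda^2M^{-40})\le\lambda^2M^{-20}$. The resulting function has mean zero in each of the two slots, because each $D^{(i)}$ has total mass zero.

By (11), the map from $(c_i)$ to the density of $\sum_ic_iD_a^{(i)}$ in one slot has operator norm at most $\lambda$. The tensor product of two such maps has norm at most $\lambda^2$. Hence, by (3),
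$$\mathbb E\phi^2\le\lambda^4\|\kappa_{W_1}\|_2^2\|\kappa_{W_2}\|_2^2\le16^d\lambda^4/(W_1W_2).$$
By (4) and $h\le m$, we have $W_1\ge\sqrt M\,R^{-O(1)}$ and $W_2\ge\sqrt h\,R^{-O(1)}$. This proves (14).

**Summing the boundary terms.** Apply the claim to every term that survives in (13). The errors sum to at most $\lambda^2$. Divide the terms into at most $6dTN_k^2\le R$ classes, according to $a$, $b$ and the position of $t$ within the two intervals of (13).

Within one class, different pairs $(j,h)$ occupy different pairs of slots. Their functions $\phi$ are therefore orthogonal. The squared norm of a class is at most
$$4^d\sum_jc_j^2\sum_{h\le m}\frac{\lambda^4R^{O(1)}}{\sqrt{Mh}}\le\lambda^4R^{O(1)}\sqrt{m/M}=\lambda^4R^{O(1)}.$$
The triangle inequality over the classes proves (12). $\square$

### A.8 The Proof of Lemma 8

**Existence of $\mathcal A_{k_0+1}$.** Write $K=K_{k_0}$ and $s_*=s_{k_0+1}\le10K^2$. A substring of half a block contains at least $4K-1$ complete slots of $U$. A given block and a pair of offsets determine these slots in any conflicting block. Each block thus conflicts with at most $s_*^22^{5K+1}$ of the $2^{9K}$ candidates, and greedy selection gives $N_{k_0+1}$ blocks.

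Call these blocks *symbols*, and let $l_k=s_k/s_*$.

**One level.** For $k>k_0$, Lemma 6(iii) shows that distinct blocks of $\mathcal A_{k+1}$, read as words over $\mathcal A_k$, satisfy
$$\operatorname{lcs}\le6K_k+3n_k/k^2\le9m_k/k^2.\tag{15}$$
They also have equal letter counts. Hence (15) bounds every letter count, which proves the second assertion.

**All levels.** Read blocks as words over symbols. We claim that any substrings $V,V'$ of distinct blocks of $\mathcal A_k$ satisfy
$$\operatorname{lcs}(V,V')\le\theta_k(|V|+|V'|)+\eta_kl_k,\tag{16}$$
where $\theta_{k_0+1}=\eta_{k_0+1}=0$ and
$$\theta_{k+1}=\theta_k+\eta_k,\qquad\eta_{k+1}=9/k^2+4\eta_k/m_k.$$

For the induction, group the matches according to the pair of level-$k$ slots that they join. There are at most $(|V|+|V'|)/l_k+4$ groups, and they span disjoint intervals. Apply (16) to the groups that join different blocks. By König's theorem and (15), as in A.6, the other groups contribute at most $9l_{k+1}/k^2$. This proves the claim.

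For large $k_0$, we have $\theta_k+\eta_k\le1/4$ for all $k$. A common subsequence of $A^j$ and $B^j$ has at most $2j$ groups, so its length is at most $jl_k/2$.

**From symbols to items.** Suppose that $e$ item edits transform $A^j$ into $B^j$. At least $jl_k-e$ symbols of $A^j$ are copied intact and contiguously. Assign each copy to the symbol of $B^j$ that it overlaps most, breaking ties to the left. This assignment is strictly increasing. The two symbols share a substring of half their length, so they are equal. Therefore $e\ge jl_k/2$, and we may take $\varepsilon_0=1/(2s_*)$. $\square$

### A.9 The Proofs of Theorems 2 and 3

**Theorem 3.** Choose $\beta\ge100$ with $(2\beta-2)/3\ge C$. Given a large $n$, choose $k$ with $s_k\le n<s_{k+1}$, and put $j=\lfloor n/s_k\rfloor<m_k$. Take distinct $A,B\in\mathcal A_k$, and pad $A^j$ and $B^j$ with a common suffix to length $n$.

A common suffix does not change edit distance, so Lemma 8 gives distance at least $\varepsilon_0n/2$. By Lemma 7 and $n\le M_k^3$, the $\chi^2$-divergence is at most
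$$(1+M_k^{-2\beta})^j-1\le M_k^{2-2\beta}\le n^{-C}.$$
Take $\varepsilon=\varepsilon_0/5$. A reconstruction within $\varepsilon n$ edits distinguishes the two strings. Their $r$-fold logs have divergence at most $(1+n^{-C})^r-1$, so this requires $r=\Omega(n^C)$. $\square$

**Theorem 2.** Take $\beta=100$. Consider bi-infinite binary sequences equipped with nested parsings into blocks of $\mathcal A_k$, for all $k>k_0$. They form a nonempty compact shift-invariant set, which carries an ergodic invariant measure. Forgetting the parsings gives a stationary ergodic source.

Let $k$ be the least index with $s_k\ge n$. A window of length $n$ lies within two level-$k$ blocks, so it takes at most $s_kN_k^2$ values. By (4), this is at most $n^{2+o(1)}$.

For the lower bound, fix $n$ and $r$. First give the rectifier the three separate logs of $S_{1-r}^0$, $S_1^n$ and $S_{n+1}^{n+r}$. Let $k$ now be arbitrarily large. Let $A$ be the level-$k$ block containing position $1$, and let $i$ be the offset of that position. By stationarity, $i$ is uniform and independent of $A$. By Lemma 8, an independent copy $B$ of $A$ differs from $A$ with probability at least $1/2$.

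Fix $A$, $B$ and an offset for which all three windows lie inside the block. Decompose the windows into maximal complete blocks of the hierarchy. The cuts are the same for $A$ and $B$. There are at most $6m_j$ blocks of each level $j$ with $k_0<j<k$, and at most $6s_*$ leftover items.

By Lemma 7, the logs of all the complete blocks can be coupled to agree, except with probability $\sum_j6m_jM_j^{-\beta}\le1/2$. Independently, the leftover items can be coupled so that they all produce the empty string under both $A$ and $B$, with probability at least $\delta_0^{6s_*}$. The two observation laws thus have overlap at least $c=\delta_0^{6s_*}/2$.

Write $A[i]$ for the length-$n$ window at offset $i$. By the triangle inequality, the expected errors under $A$ and $B$ sum to at least $c\operatorname{ed}(A[i],B[i])$. Windows whose offsets lie in one residue class modulo $n$ tile the block, apart from $O(n+r)$ items. Subadditivity of edit distance and Lemma 8 give, for $A\ne B$,
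$$\sum_i\operatorname{ed}(A[i],B[i])\ge n\big(\varepsilon_0s_k-O(n+r)\big).$$
Average over $A$, $B$ and $i$, and let $k\to\infty$. The expected error is at least $c\varepsilon_0n/4$, uniformly in $r$.

Finally, any finite parts of the past and future logs adjacent to the window are determined by these observations, with probability tending to one as $r\to\infty$. The bound therefore holds given such finite parts. An optimal output has length at most $2n$, so only finitely many outputs matter. Martingale convergence of the posterior of $S_1^n$ then extends the bound to the entire past and future logs. $\square$
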